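# Projective Splitting Tracks the Proximal Point Algorithm: Strong Convergence of Asynchronous and Block-Iterative Operator Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnstone and Eckstein proved that asynchronous block-iterative projective splitting with forward steps converges weakly. Under the same assumptions, we show that its iterates follow exact proximal point trajectories of the Kuhn–Tucker operator, in norm and uniformly over all future iterations. As a result, the unmodified method converges strongly on every problem for which the proximal point algorithm with stepsizes at least one always does. A converse holds when the projection multipliers are bounded, which is automatic in synchronous operation and can otherwise be enforced by a cap. The method then converges strongly from every starting point if and only if the unit-step proximal point algorithm does, whatever the admissible stepsizes, relaxations, blocks, delays and errors. We give a sufficient condition that can be checked one operator at a time. We end with a system of linear inequalities in $\ell^2$ on which strong convergence fails.

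## 1 Introduction

Let $\mathcal H_0,\dots,\mathcal H_n$ be real Hilbert spaces with $\mathcal H_n=\mathcal H_0$. We seek $z\in\mathcal H_0$ such that

$$0\in\sum_{i=1}^{n-1}G_i^*T_i(G_iz)+T_nz, \tag{1}$$

where each $G_i:\mathcal H_0\to\mathcal H_i$ is bounded and linear and each $T_i$ is maximal monotone on $\mathcal H_i$. When $T_i=\partial f_i$, this is the usual optimality condition for minimizing $\sum_{i<n}f_i(G_iz)+f_n(z)$.

Projective splitting solves (1) by building a separating hyperplane from one point in the graph of each $T_i$ and projecting onto it. It originates with Eckstein and Svaiter [13], and was extended to linear compositions in [1] and to asynchronous block-iterative operation in [10, 12]. Johnstone and Eckstein [18] showed that a Lipschitz operator can be processed by two forward steps. Their main theorem asserts weak convergence to a primal-dual solution. Later extensions to continuous operators [20] and to summable resolvent errors [21] also conclude weak convergence.

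Strong convergence cannot hold in general, because the method contains the proximal point algorithm, for which Güler [16] gave a counterexample. It can be forced by changing the projection step [2, 10]. For the unmodified method, the closest result we know is that of [19], which gives strong convergence of the primal iterates in synchronous operation when one operator is strongly monotone. Several other splitting methods converge strongly on linear problems [5, 11], because they then iterate a linear nonexpansive map. That argument is unavailable for projective splitting, whose update is nonlinear even on linear problems.

We instead compare the method with exact proximal trajectories. Transferring convergence in this way is the classical idea of *almost-orbits*, surveyed in [22]. For general monotone operators, the standard estimates require summable errors or square-summable stepsizes. The assumptions of [18] provide neither.

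### 1.1 Intuition and contributions: basic idea

Each iteration of projective splitting has the form $p^+=p-\alpha g$, where $g\in Aq$ and $A$ is the maximal monotone Kuhn–Tucker operator of (1); see [8, 14] for this viewpoint. Write $J_\alpha=(I+\alpha A)^{-1}$ and $e=p^+-q$. Then $q+\alpha g=p-e$, so

$$p^+=J_\alpha(p-e)+e .$$

This is a perturbed proximal step. We can only show that the perturbations are square-summable, so the triangle inequality does not control their cumulative effect. However, $e$ enters twice, with opposite signs. Since $U=2J_\alpha-I$ is nonexpansive, every $\xi$ satisfies

$$\begin{aligned}\|p^+-J_\alpha\xi\|^2&=\big\|\tfrac12(p-\xi+e)+\tfrac12\big(U(p-e)-U\xi\big)\big\|^2\\&\le\tfrac12\|p-\xi+e\|^2+\tfrac12\|p-\xi-e\|^2=\|p-\xi\|^2+\|e\|^2 .\end{aligned}$$

The perturbations therefore add in squares. Two further steps remain. We must prove square-summability in the presence of outdated information. We must also remove the dependence on the multipliers $\alpha$, which the user does not choose and which may be zero or very large.

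### 1.2 Summary of Contributions

Theorem 1 strengthens [18, Theorem 1] for the same algorithm under the same assumptions. It adds a uniform tracking estimate in norm and transfers strong convergence from the proximal point algorithm. Theorem 2 is a converse. For bounded multipliers, the two theorems identify exactly the problems on which the method always converges strongly.

Theorem 3 gives strong convergence of all primal and dual sequences of the unmodified asynchronous method under a condition on the individual $T_i$. It requires no strong monotonicity and nothing of the $G_i$. It covers all affine problems, all odd problems, and strictly complementary $\ell^1$-regularized regression problems in infinite dimension.

One case is left open. For asynchronous runs with unbounded multipliers, our sufficient condition involves all proximal stepsizes at least one, while our necessary condition involves unit stepsizes. We do not know whether these two conditions are equivalent.

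## 2 Mathematical Preliminaries

### 2.1 Notation

Fix $\gamma>0$ throughout. On $\boldsymbol{\mathcal H}=\mathcal H_0\times\dots\times\mathcal H_{n-1}$, with points $p=(z,w_1,\dots,w_{n-1})$, we use the Hilbert norm

$$\|p\|^2=\gamma\|z\|^2+\sum_{i<n}\|w_i\|^2 .$$

We set $G_n=I$ and $w_n=-\sum_{i<n}G_i^*w_i$. Weak convergence is written $\rightharpoonup$.

We use the following standard facts from [4]. A maximal monotone operator has a closed convex zero set and a graph that is sequentially closed in the weak–strong topology. Its resolvents are everywhere defined and nonexpansive.

A sequence is *Fejér monotone* with respect to a nonempty closed convex set if its distance to each point of the set is nonincreasing. Such a sequence converges weakly to a point of the set if all its weak cluster points lie in the set. It converges strongly to a point of the set if and only if its distance to the set tends to zero.

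### 2.2 Main Assumptions Regarding Problem (1)

The Kuhn–Tucker set of (1) is

$$\mathcal S=\{p\in\boldsymbol{\mathcal H}: w_i\in T_i(G_iz),\ i=1,\dots,n\}.$$

**Assumption 1.** The $T_i$ are maximal monotone, the $G_i$ are bounded and linear, and $\mathcal S\ne\emptyset$. The indices are partitioned into $\mathcal I_{\rm F}$ and $\mathcal I_{\rm B}$. For $i\in\mathcal I_{\rm F}$, the operator $T_i$ is everywhere defined and $L_i$-Lipschitz.

### 2.3 The Kuhn–Tucker Operator

Define

$$Ap=\gamma^{-1}\Big(T_nz+\sum_{i<n}G_i^*w_i\Big)\times\prod_{i<n}\big(T_i^{-1}w_i-G_iz\big).$$

As in [7], this is a product of maximal monotone operators plus a bounded skew operator on $\boldsymbol{\mathcal H}$. It is therefore maximal monotone, and its zero set is $\mathcal S$.

Let $\mathcal K=\prod_{i=1}^n\mathcal H_i^2$, and define $E:\boldsymbol{\mathcal H}\to\mathcal K$ by $Ep=(G_iz,w_i)_{i=1}^n$. For $s=(x_i,y_i)_{i=1}^n\in\mathcal K$, put $\Lambda s=(q,g)$, where

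$$q=(x_n,y_1,\dots,y_{n-1}),\qquad g=\Big(\gamma^{-1}\sum_{i=1}^nG_i^*y_i,\ x_1-G_1x_n,\ \dots,\ x_{n-1}-G_{n-1}x_n\Big).$$

**Lemma 1.** *The map $\Lambda:\mathcal K\to\boldsymbol{\mathcal H}^2$ is a bounded linear bijection with bounded inverse. It maps $\prod_i\operatorname{gra}T_i$ onto $\operatorname{gra}A$. Moreover, $\Lambda Ep=(p,0)$, and $\langle q,g\rangle=\sum_{i=1}^n\langle x_i,y_i\rangle$ for every $s\in\mathcal K$.*

*Proof.* Number the components of $q$ and $g$ from $0$ to $n-1$. The inverse is given by $x_n=q_0$, $y_n=\gamma g_0-\sum_{i<n}G_i^*q_i$, and $(x_i,y_i)=(g_i+G_iq_0,\,q_i)$ for $i<n$. The statements about graphs and $\Lambda E$ follow by substitution. In $\langle q,g\rangle$, the terms $\langle x_n,G_i^*y_i\rangle$ and $-\langle y_i,G_ix_n\rangle$ cancel for $i<n$, which leaves the stated sum. ∎

### 2.4 Proximal Sequences

Let $J_h=(I+hA)^{-1}$ for $h>0$, and let $J_0=I$. A *proximal sequence* satisfies $\xi^j=J_{h_j}\xi^{j-1}$ for $j\ge1$. If $h_j>0$, then $v^j=(\xi^{j-1}-\xi^j)/h_j$ belongs to $A\xi^j$. For $p^*\in\mathcal S$,

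$$\|\xi^{j-1}-p^*\|^2=\|\xi^j-p^*\|^2+h_j^2\|v^j\|^2+2h_j\langle\xi^j-p^*,v^j\rangle. \tag{2}$$

The last two terms are nonnegative, so they are summable and the sequence is Fejér monotone with respect to $\mathcal S$. If $\inf_jh_j>0$, the sequence converges weakly to a point of $\mathcal S$ [23].

We consider two properties of $A$:

- $(\mathrm P_1)$: every proximal sequence with $h_j=1$ for all $j$ converges strongly.
- $(\mathrm P_\infty)$: every proximal sequence with $h_j\ge1$ for all $j$ converges strongly.

The resolvents $J_h$ appear only in the analysis. The algorithm never evaluates them.

## 3 The Algorithm

**Algorithm 1.** Choose $p^1\in\boldsymbol{\mathcal H}$, pairs $(x_i^0,y_i^0)$, constants $0<\underline\beta\le\overline\beta<2$, and a cap $\overline\alpha\in(0,\infty]$. For $k=1,2,\dots$:

1. Choose $I_k\subseteq\{1,\dots,n\}$. For each $i\in I_k$, choose $d=d(i,k)\in\{1,\dots,k\}$ and use the stepsize $\rho=\rho_i^d>0$.
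   - If $i\in\mathcal I_{\rm B}$, find $y_i^k\in T_ix_i^k$ with $x_i^k+\rho y_i^k=G_iz^d+\rho w_i^d+e_i^k$, where $e_i^k$ is an error.
   - If $i\in\mathcal I_{\rm F}$, set $x_i^k=G_iz^d-\rho(T_iG_iz^d-w_i^d)$ and $y_i^k=T_ix_i^k$.
2. For $i\notin I_k$, set $(x_i^k,y_i^k)=(x_i^{k-1},y_i^{k-1})$.
3. Set $s^k=(x_i^k,y_i^k)_{i=1}^n$, $(q^k,g^k)=\Lambda s^k$ and $\phi_k=\langle p^k-q^k,g^k\rangle$.
4. If $g^k=0$, set $\alpha_k=0$. Otherwise choose $\beta_k\in[\underline\beta,\overline\beta]$ and set
$$\alpha_k=\min\Big\{\overline\alpha,\ \beta_k\frac{\max\{0,\phi_k\}}{\|g^k\|^2}\Big\}.$$
5. Set $p^{k+1}=p^k-\alpha_kg^k$.

By Lemma 1,

$$\Lambda(s^k-Ep^k)=(q^k-p^k,g^k),\qquad \phi_k=\sum_{i=1}^n\langle G_iz^k-x_i^k,\,y_i^k-w_i^k\rangle. \tag{3}$$

Thus $\phi_k$ and $g^k$ are the value and gradient of the separator in [18], and **the case $\overline\alpha=\infty$ is Algorithm 2 of [18]**. That algorithm stops and returns $q^k\in\mathcal S$ if $g^k=0$ after every operator has been processed. We let it continue, so that every run is infinite. The cap is optional; a similar device appears in [21].

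## 4 Convergence Analysis

### 4.1 Algorithm Assumptions

These are the assumptions of [18], except that we do not need to assume that the errors are bounded.

**Assumption 2.** There are integers $M\ge1$ and $D\ge0$ such that every index belongs to at least one of any $M$ consecutive sets $I_k$, and $k-d(i,k)\le D$ whenever $i\in I_k$.

**Assumption 3.** All stepsizes are at least $\underline\rho>0$. For $i\in\mathcal I_{\rm B}$, $\sup_k\rho_i^k<\infty$. For $i\in\mathcal I_{\rm F}$, $\limsup_k\rho_i^k<1/L_i$.

**Assumption 4.** There is $\sigma\in[0,1)$ such that every backward step satisfies

$$\langle G_iz^d-x_i^k,e_i^k\rangle\ge-\sigma\|G_iz^d-x_i^k\|^2,\qquad\langle e_i^k,y_i^k-w_i^d\rangle\le\rho\sigma\|y_i^k-w_i^d\|^2 .$$

For the converse we need constants that are uniform over many runs. A *parameter range* consists of values of $M,D,\sigma,\underline\beta,\overline\beta,\underline\rho$, a finite cap $\overline\alpha$, and finite bounds $\overline\rho_i\ge\underline\rho$ with $\overline\rho_i<1/L_i$ for $i\in\mathcal I_{\rm F}$.

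A run *conforms* to the range if it satisfies Assumptions 2–4 with these constants, has $\rho_i^k\le\overline\rho_i$ for all $i$ and $k$, and has $I_1=\{1,\dots,n\}$. The last requirement prevents the arbitrary initial pairs from moving the iterate. Within these limits, the choices may follow any rule, even one that knows the solution.

### 4.2 Main Results

Put $\tau=M+D$ and

$$\delta_k=\|p^{k+1}-p^k\|,\qquad r_k=\big(\|p^k-q^k\|^2+\|g^k\|^2\big)^{1/2},\qquad R_m=\sum_{k\ge m}r_k^2 .$$

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\overline\alpha\in(0,\infty]$.*

1. *The tails $R_m$ are finite and tend to zero. There is $K$ such that*
$$\sup_{N>m}\big\|p^N-J_{\alpha_{N-1}}\cdots J_{\alpha_m}p^m\big\|^2\le R_m\qquad(m\ge K).$$
2. *There is $\bar p\in\mathcal S$ such that $p^k\rightharpoonup\bar p$, and $x_i^k\rightharpoonup G_i\bar z$ and $y_i^k\rightharpoonup\bar w_i$ for $i=1,\dots,n$.*
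3. *If $(\mathrm P_\infty)$ holds, all these sequences converge strongly.*
4. *If $(\mathrm P_1)$ holds and $\sup_k\alpha_k<\infty$, all these sequences converge strongly.*

**Theorem 2.** *Let Assumption 1 hold and let $(\mathrm P_1)$ fail. Then there is $\eta>0$ with the following property. For every parameter range there is an open ball such that every conforming run started in that ball satisfies*

$$\operatorname{dist}(p^k,\mathcal S)\ge\eta\quad\text{and}\quad\operatorname{dist}(q^k,\mathcal S)\ge\eta\qquad(k\ge1).$$

**Corollary 1.** *Let Assumption 1 hold and fix a parameter range. The following are equivalent:*

- *(a) $(\mathrm P_1)$ holds.*
- *(b) Every conforming run converges strongly.*
- *(c) The starting points that admit at least one strongly convergent conforming run are dense in $\boldsymbol{\mathcal H}$.*

*The same equivalence holds with no cap for synchronous runs, that is, runs with $I_k=\{1,\dots,n\}$ and $d(i,k)=k$.*

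The proofs proceed as follows. We first bound $r_k$ by the lengths of the most recent steps, which makes it square-summable. We then compare a group of projective steps with a single proximal step. Grouping and subdividing steps lets us replace the $\alpha_k$ by stepsizes at least one, or by unit stepsizes. For the converse, we start the algorithm near the tail of a proximal sequence and show that it can never move far from that sequence.

### 4.3 Preliminary Lemmas

Assumptions 1–4 are in force from here on. The first lemma adapts the estimates of [18, Lemmas 12 and 13] to a single block.

**Lemma 2.** *There are $K\ge1$ and $c>0$ such that, for all $k\ge K$ and all $i$, we have $y_i^k\in T_ix_i^k$ and*

$$\langle G_iz^l-x_i^k,\,y_i^k-w_i^l\rangle\ge c\big(\|G_iz^l-x_i^k\|^2+\|y_i^k-w_i^l\|^2\big) \tag{4}$$

*for some $l=l(i,k)$ with $\max\{1,k-\tau\}\le l\le k$. For conforming runs one may take $K=1$, with $c$ depending only on $\sigma$, $\underline\rho$, the $\overline\rho_i$ and the $L_i$.*

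*Proof.* For $k\ge M$, or for all $k$ in a conforming run, block $i$ was last processed at some iteration $k'>k-M$. Take $l=d(i,k')$, so that $l\ge k-\tau$.

By Assumption 3, after increasing $K$ if necessary, $\rho=\rho_i^l$ lies in a fixed interval $[\underline\rho,\overline\rho_i]$, with $\overline\rho_i<1/L_i$ for $i\in\mathcal I_{\rm F}$. No increase is needed for a conforming run. Write $a=G_iz^l-x_i^k$ and $b=y_i^k-w_i^l$.

For a backward step the error equals $\rho b-a$. Assumption 4 then becomes

$$\langle a,b\rangle\ge(1-\sigma)\rho^{-1}\|a\|^2,\qquad\langle a,b\rangle\ge(1-\sigma)\rho\|b\|^2 .$$

For a forward step, $b=a/\rho+T_ix_i^k-T_iG_iz^l$. Hence

$$\langle a,b\rangle\ge(\overline\rho_i^{-1}-L_i)\|a\|^2,\qquad\|b\|\le(\underline\rho^{-1}+L_i)\|a\|.$$

Each pair of inequalities implies (4). ∎

In particular, $g^k\in Aq^k$ for $k\ge K$. Set $\nu=2/\overline\beta-1>0$ and $c_1=\max\{1/\underline\beta,\,1/\overline\alpha\}$.

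**Lemma 3.** *For $k\ge K$,*

$$2\alpha_k\phi_k-\delta_k^2\ge\nu\delta_k^2,\qquad\delta_k\le2r_k,\qquad\phi_k\le c_1\delta_kr_k, \tag{5}$$

*and*

$$\|p^{k+1}-p\|^2\le\|p^k-p\|^2-\nu\delta_k^2\qquad\text{for all }p\in\mathcal S\cup\{q^k\}. \tag{6}$$

*Proof.* If $\alpha_k=0$, then $\phi_k\le0$ and all the claims are immediate. Otherwise $\alpha_k\|g^k\|^2\le\overline\beta\phi_k$ and $\phi_k\le r_k\|g^k\|$. Since $\delta_k=\alpha_k\|g^k\|$, the first two inequalities in (5) follow.

If $\alpha_k=\overline\alpha$, then $\phi_k\le r_k\delta_k/\overline\alpha$. If not, $\phi_k=\delta_k\|g^k\|/\beta_k\le\delta_kr_k/\underline\beta$. This proves the third inequality. Finally,

$$\|p^{k+1}-p\|^2=\|p^k-p\|^2-(2\alpha_k\phi_k-\delta_k^2)-2\alpha_k\langle q^k-p,g^k\rangle .$$

The last inner product vanishes for $p=q^k$, and it is nonnegative for $p\in\mathcal S$ by monotonicity. ∎

By (6) and convexity,

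$$\|p-q^k\|\le r_k\quad\text{for every }p\text{ on the segment }[p^k,p^{k+1}]. \tag{7}$$

### 4.4 Three Technical Lemmas

The first lemma controls the residuals by the step lengths. A synchronous counterpart is [19, Lemma 8].

**Lemma 4.** *There is $C_0>0$, depending only on $n,\|E\|,\|\Lambda\|,c,c_1$ and $\tau$, such that*

$$\sum_{k=K}^Nr_k^2\le C_0\sum_{k=1}^N\delta_k^2\qquad(N\ge K).$$

*Proof.* Fix $k\ge K$ and let $\Delta=\sum_{j=\max\{1,k-\tau\}}^k\delta_j$. Define two elements of $\mathcal K$:

$$f=s^k-Ep^k,\qquad\hat f=\big(x_i^k-G_iz^{l(i,k)},\ y_i^k-w_i^{l(i,k)}\big)_{i=1}^n .$$

Since $\|p^k-p^{l(i,k)}\|\le\Delta$ for each $i$, we have $\|f-\hat f\|\le\varepsilon:=\sqrt n\,\|E\|\Delta$. By (3),

$$r_k\le\|\Lambda\|\big(\|\hat f\|+\varepsilon\big). \tag{8}$$

Let $Q\big((a_i,b_i)_i\big)=-\sum_i\langle a_i,b_i\rangle$. Then $Q(f)=\phi_k$ by (3), and $Q(\hat f)\ge c\|\hat f\|^2$ by (4). Expanding the inner products gives $|Q(f)-Q(\hat f)|\le\varepsilon\|\hat f\|+\varepsilon^2/2$. Together with (5), (8) and $\delta_k\le\Delta$, this yields

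$$c\|\hat f\|^2\le c_1\Delta\|\Lambda\|\big(\|\hat f\|+\varepsilon\big)+\varepsilon\|\hat f\|+\varepsilon^2/2 .$$

Because $\varepsilon$ is a fixed multiple of $\Delta$, this quadratic inequality bounds $\|\hat f\|$ by a fixed multiple of $\Delta$. By (8), $r_k\le C\Delta$ for a constant $C>0$. Square this bound, apply the Cauchy–Schwarz inequality, and sum over $k$. The claim follows with $C_0=(\tau+1)^2C^2$. ∎

The second lemma extends the calculation of Section 1.1 to a group of steps. Its averaging device is that of the transportation formula for enlargements [9]. For $\xi\in\mathcal S$, estimates of this type are standard in the analysis of hybrid extragradient methods [24]. Here $\xi$ is arbitrary.

**Lemma 5.** *Take finitely many pairs $(q_k,g_k)\in\operatorname{gra}A$ and weights $\lambda_k\ge0$ with $h=\sum_k\lambda_k>0$. Let $p^+=p-\sum_k\lambda_kg_k$ and $\bar q=h^{-1}\sum_k\lambda_kq_k$. Then, for every $\xi\in\boldsymbol{\mathcal H}$,*

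$$\|p^+-J_h\xi\|^2\le\|p-\xi\|^2+\|p^+-\bar q\|^2+2\sum_k\lambda_k\langle q_k-\bar q,g_k\rangle. \tag{9}$$

*In particular, if $\|q_k-p^+\|\le a$ for all $k$ and $\sum_k\lambda_k\|g_k\|\le b$, then*

$$\|p^+-J_h\xi\|^2\le\|p-\xi\|^2+a^2+4ab. \tag{10}$$

*Proof.* Let $\xi^+=J_h\xi$ and $v=(\xi-\xi^+)/h\in A\xi^+$. Put

$$u=p^+-\xi^+,\qquad e=p^+-\bar q,\qquad f=\sum_k\lambda_k(g_k-v).$$

Then $p-\xi=u+f$ and $\bar q-\xi^+=u-e$. Monotonicity and $\sum_k\lambda_k(q_k-\bar q)=0$ give

$$0\le\sum_k\lambda_k\langle q_k-\xi^+,g_k-v\rangle=\sum_k\lambda_k\langle q_k-\bar q,g_k\rangle+\langle u-e,f\rangle .$$

Combining this with the identity

$$\|u+f\|^2=\|u\|^2+2\langle u-e,f\rangle+\|f+e\|^2-\|e\|^2$$

proves (9). For (10), use $\|p^+-\bar q\|\le a$ and $\|q_k-\bar q\|\le2a$. ∎

We next introduce continuous time. Given a starting index $m$, let $t_m=0$ and $t_{k+1}=t_k+\alpha_k$, and define

$$p(t)=p^k-(t-t_k)g^k\qquad(t_k\le t\le t_{k+1}). \tag{11}$$

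The third lemma compares the two methods in the opposite direction. Its bound involves only the steps of the proximal sequence.

**Lemma 6.** *Let $\xi^j=J_1\xi^{j-1}$, let $\xi(t)$ be the piecewise linear interpolation with $\xi(j)=\xi^j$, and let $V=\sum_{j\ge1}\|\xi^{j-1}-\xi^j\|^2$. For every conforming run, with $m=1$ in (11), and every $N\ge1$,*

$$\|p^N-\xi(t_N)\|^2+\frac\nu2\sum_{k<N}\delta_k^2\le\|p^1-\xi^0\|^2+\frac{8C_0\overline\alpha}{\nu}V .$$

*Proof.* The function $Z(t)=\|p(t)-\xi(t)\|^2$ is continuous and piecewise quadratic on $[0,t_N]$. Consider $t\in(t_k,t_{k+1})\cap(j-1,j)$. Write $v(t)=v^j\in A\xi^j$ and $\theta=j-t\in(0,1)$, so that $\xi(t)=\xi^j+\theta v^j$. By monotonicity and (7),

$$\begin{aligned}\tfrac12Z'(t)&=-\langle q^k-\xi^j,\,g^k-v^j\rangle-\langle p(t)-q^k-\theta v^j,\ g^k-v^j\rangle\\&\le-\langle p(t)-q^k,g^k\rangle+\langle p(t)-q^k,v^j\rangle+\theta\langle v^j,g^k\rangle\\&\le-\langle p(t)-q^k,g^k\rangle+2r_k\|v(t)\|.\end{aligned}$$

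The integral of $2\langle p(t)-q^k,g^k\rangle$ over $[t_k,t_{k+1}]$ is $2\alpha_k\phi_k-\delta_k^2$. Let $V_k=\int_{t_k}^{t_{k+1}}\|v(t)\|^2dt$. Then (5) and the Cauchy–Schwarz and Young inequalities give

$$Z(t_{k+1})-Z(t_k)\le-\nu\delta_k^2+4r_k\sqrt{\overline\alpha V_k}\le-\nu\delta_k^2+\frac{\nu}{2C_0}r_k^2+\frac{8C_0\overline\alpha}{\nu}V_k .$$

Sum over $k<N$, and use $\sum_kV_k\le V$ and Lemma 4 with $K=1$. ∎

### 4.5 Proof of Theorem 1

**Part 1. Tracking.** By (6), $\{p^k\}_{k\ge K}$ is Fejér monotone with respect to $\mathcal S$, and $\sum_k\delta_k^2<\infty$. Lemma 4 then gives $\sum_kr_k^2<\infty$.

For $k\ge K$ with $\alpha_k>0$, apply (9) to the single pair $(q^k,g^k)$. By (7),

$$\|p^{k+1}-J_{\alpha_k}\xi\|^2\le\|p^k-\xi\|^2+r_k^2\qquad(\xi\in\boldsymbol{\mathcal H}).$$

This also holds when $\alpha_k=0$. Iterating from $\xi=p^m$ proves the estimate.

**Part 2. Weak convergence.** We have $q^k-p^k\to0$ and $g^k\to0$, with $g^k\in Aq^k$. Since the graph of $A$ is weak–strong closed, every weak cluster point of $\{p^k\}$ lies in $\mathcal S$. Hence $p^k\rightharpoonup\bar p\in\mathcal S$.

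By (3) and the boundedness of $\Lambda^{-1}$, $s^k-Ep^k\to0$. Thus $s^k\rightharpoonup E\bar p$, and this convergence is strong if that of $p^k$ is.

If $\sum_k\alpha_k<\infty$, then $\sum_k\delta_k<\infty$ because $\{g^k\}$ is bounded, and $p^k$ converges strongly. In Parts 3 and 4 we therefore assume $\sum_k\alpha_k=\infty$. It suffices to show that

$$d_\infty:=\lim_k\operatorname{dist}(p^k,\mathcal S)=0 .$$

**Part 3. Strong convergence under $(\mathrm P_\infty)$.** Fix $m\ge K$ and set $k_0=m$. Let $k_j$ be the least index for which

$$h_j:=\sum_{k_{j-1}\le k<k_j}\alpha_k\ge1 .$$

Let $\varrho_j$ be the largest $r_k$ with $k_{j-1}\le k<k_j$. The groups are disjoint, so $\sum_j\varrho_j^2\le R_m$.

In group $j$, the multipliers other than the last sum to less than one, and the last step has length at most $2\varrho_j$ by (5). The total length $\sum\alpha_k\|g^k\|$ of the group is therefore at most $3\varrho_j$. It follows that $\|q^k-p^{k_j}\|\le4\varrho_j$ throughout the group.

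Let $\xi^0=p^m$ and $\xi^j=J_{h_j}\xi^{j-1}$. Applying (10) to each group with $a=4\varrho_j$ and $b=3\varrho_j$ yields

$$\|p^{k_j}-\xi^j\|^2\le64R_m\qquad(j\ge0).$$

By $(\mathrm P_\infty)$, $\operatorname{dist}(\xi^j,\mathcal S)\to0$. Hence $d_\infty^2\le64R_m$, and letting $m\to\infty$ gives $d_\infty=0$.

**Part 4. Strong convergence under $(\mathrm P_1)$.** Let $\hat\alpha=\sup_k\alpha_k$. Fix $m\ge K$ and use the interpolation (11). Let $\lambda_{jk}$ be the length of $[j-1,j]\cap[t_k,t_{k+1}]$. Since $t_k\to\infty$, only finitely many of these are nonzero for each $j$, and

$$\sum_k\lambda_{jk}=1,\qquad p(j)=p(j-1)-\sum_k\lambda_{jk}g^k .$$

Let $\varrho_j=\max\{r_k:\lambda_{jk}>0\}$. Each $k$ has $\lambda_{jk}>0$ for at most $\hat\alpha+2$ values of $j$, so $\sum_j\varrho_j^2\le(\hat\alpha+2)R_m$.

On $[j-1,j]$ the path has length $\sum_k\lambda_{jk}\|g^k\|\le\varrho_j$. By (7), $\|q^k-p(j)\|\le2\varrho_j$ whenever $\lambda_{jk}>0$. Applying (10) with $a=2\varrho_j$ and $b=\varrho_j$ gives

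$$\|p(j)-J_1^{\,j}p^m\|^2\le12(\hat\alpha+2)R_m\qquad(j\ge0).$$

Choose $k(j)$ with $t_{k(j)}\le j\le t_{k(j)+1}$. Then $k(j)\to\infty$ and $\|p(j)-p^{k(j)}\|\le\delta_{k(j)}\to0$. By $(\mathrm P_1)$, $d_\infty^2\le12(\hat\alpha+2)R_m$. Letting $m\to\infty$ completes the proof. ∎

### 4.6 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take a unit-step proximal sequence that does not converge strongly. By Fejér monotonicity, there is $\eta>0$ with $\operatorname{dist}(\xi^j,\mathcal S)\ge4\eta$ for all $j$.

Fix a parameter range, which fixes $C_0$, $\nu$ and $\overline\alpha$. By (2), discarding initial terms of the sequence makes $V$ arbitrarily small. We can therefore arrange that, for some $\varepsilon>0$, the number $W=\varepsilon^2+8C_0\overline\alpha V/\nu$ satisfies

$$\max\{V,\ W,\ 2C_0W/\nu\}\le\eta^2 .$$

Consider any conforming run with $\|p^1-\xi^0\|<\varepsilon$. Each $\xi(t)$ lies within $\sqrt V\le\eta$ of some $\xi^j$, and Lemma 6 gives $\|p^k-\xi(t_k)\|\le\eta$. Hence $\operatorname{dist}(p^k,\mathcal S)\ge2\eta$. Lemmas 4 and 6 also give $r_k^2\le2C_0W/\nu\le\eta^2$, so $\operatorname{dist}(q^k,\mathcal S)\ge\eta$. ∎

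In particular, the stopping test of [18] never succeeds on these runs.

*Proof of Corollary 1.* Theorem 1 gives (a)⇒(b). Conforming runs exist from every starting point, so (b)⇒(c). The limit of a convergent run lies in $\mathcal S$, so Theorem 2 gives (c)⇒(a).

In a synchronous run, (4) holds with $l=k$. By (3), $\phi_k\ge c'r_k^2$, where $c'=c/\|\Lambda\|^2$ does not depend on the cap. Since $\phi_k\le r_k\|g^k\|$, we obtain $r_k\le\|g^k\|/c'$ and then $\phi_k\le\|g^k\|^2/c'$. Thus $\alpha_k\le2/c'$. Uncapped synchronous runs are therefore conforming runs for the cap $2/c'$, and the same three implications apply. ∎

## 5 Extensions

### 5.1 A Condition on the Individual Operators

The property $(\mathrm P_\infty)$ concerns the coupled operator $A$. We now derive it from properties of the separate $T_i$.

Call a monotone operator $T$ *balanced at* $(x^*,y^*)\in\operatorname{gra}T$ if, for each bounded subset of $\operatorname{gra}T$, there is $\kappa\ge0$ such that all $(x,y)$ and $(x',y')$ in that subset satisfy

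$$\langle x-x^*,y'-y^*\rangle+\langle x'-x^*,y-y^*\rangle\ge-\kappa(\mu+\mu'), \tag{12}$$

where $\mu=\langle x-x^*,y-y^*\rangle\ge0$ and $\mu'=\langle x'-x^*,y'-y^*\rangle\ge0$.

This condition relaxes oddness. The use of linearity or oddness to obtain strong convergence is classical [3, 6], and relaxations of this type have been studied for semigroups [15]. The proof below combines the classical comparison of inner products with a two-index induction like the one behind Kobayashi's inequality (see [22]). What matters for splitting is that (12) passes from the blocks to $A$, whatever the $G_i$.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\overline\alpha\in(0,\infty]$. Suppose that for some $p^*\in\mathcal S$, each $T_i$ is balanced at $(G_iz^*,w_i^*)$. Then $(\mathrm P_\infty)$ holds, and $p^k$, $x_i^k$ and $y_i^k$ all converge strongly.*

The point $p^*$ need not be the limit.

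*Proof.* Polarizing the identity in Lemma 1 gives

$$\langle q,g'\rangle+\langle q',g\rangle=\sum_i\big(\langle x_i,y_i'\rangle+\langle x_i',y_i\rangle\big).$$

Apply both identities to $s-Ep^*$ and $s'-Ep^*$. Since $\Lambda^{-1}$ is bounded, summing (12) over the blocks, with the largest of their constants, shows that $A$ is balanced at $(p^*,0)$.

Take a proximal sequence with $h_j\ge1$. Let $u^j=\xi^j-p^*$, let $\bar u$ be its weak limit, and let $\mu_j=\langle u^j,v^j\rangle$. By (2), the pairs $(\xi^j,v^j)$ are bounded and $\sum_jh_j\mu_j<\infty$. Let $\kappa$ be the constant in (12) for these pairs.

Fix $m$. For $j,l\ge m$, define

$$F(j,l)=\langle u^j,u^l\rangle-\kappa\sum_{t=m+1}^jh_t\mu_t-\kappa\sum_{t=m+1}^lh_t\mu_t .$$

For $j,l>m$, define the difference operator

$$\mathcal LF(j,l)=\frac{F(j,l)-F(j-1,l)}{h_j}+\frac{F(j,l)-F(j,l-1)}{h_l}.$$

By (12),

$$\mathcal LF(j,l)=-\langle v^j,u^l\rangle-\langle u^j,v^l\rangle-\kappa(\mu_j+\mu_l)\le0 .$$

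We compare $F$ with the symmetric function

$$\Psi(j,l)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\big(\chi_j(\omega)\overline{\chi_l(\omega)}\big)\frac{d\omega}{1+\omega^2},\qquad\chi_j(\omega)=\prod_{t=m+1}^j(1+\mathrm ih_t\omega)^{-1}.$$

It has three properties.

- Since $(\chi_j-\chi_{j-1})/h_j=-\mathrm i\omega\chi_j$, we have $\mathcal L\Psi=0$.
- Since $\chi_j$ is bounded and holomorphic on the closed lower half-plane, the residue theorem gives $\Psi(j,m)=\chi_j(-\mathrm i)=\prod_{t=m+1}^j(1+h_t)^{-1}>0$.
- Since $|\chi_j(\omega)|^2\le(1+\omega^2)^{m-j}$ on $\mathbb R$, dominated convergence gives $\Psi(j,j)\to0$.

Let $\varepsilon>0$ and $a=\langle u^m,\bar u\rangle+\varepsilon$. By weak convergence, $F(j,m)\le a$ for all but finitely many $j$. Hence there is $\Theta\ge0$ such that $F-a-\Theta\Psi\le0$ whenever $j=m$ or $l=m$.

Because $\mathcal L(F-a-\Theta\Psi)\le0$, the value of this function at $(j,l)$ is at most a convex combination of its values at $(j-1,l)$ and $(j,l-1)$. Induction on $j+l$ shows that it is nonpositive for all $j,l\ge m$. Taking $l=j\to\infty$ gives

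$$\limsup_j\|u^j\|^2\le\langle u^m,\bar u\rangle+\varepsilon+2\kappa\sum_{t>m}h_t\mu_t .$$

Now let $\varepsilon\to0$ and $m\to\infty$. We obtain $\limsup_j\|u^j\|\le\|\bar u\|$, so $u^j\to\bar u$ strongly. This proves $(\mathrm P_\infty)$, and Theorem 1 applies. ∎

**Proposition 1.** *A monotone operator $T$ is balanced at $(x^*,y^*)\in\operatorname{gra}T$ in each of the following cases:*

1. *The graph of $T$ is symmetric about $(x^*,y^*)$. This holds at every point of an affine graph, and at the origin for an odd operator.*
2. *$T=X^*\circ F\circ X$, where $X$ is bounded and linear and $F$ is strongly monotone and Lipschitz on bounded sets.*
3. *$T=\partial(\lambda\|\cdot\|_1)$ on $\ell^2$ with $\lambda>0$, and $|y_j^*|<\lambda$ whenever $x_j^*=0$.*

*Proof.* In the first case, monotonicity applied to $(x,y)$ and $(2x^*-x',2y^*-y')$ gives (12) with $\kappa=1$.

In the second case, let $b$ and $L$ be the strong monotonicity and Lipschitz constants of $F$ on the relevant bounded set. Then

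$$|\langle x-x^*,y'-y^*\rangle|\le L\|X(x-x^*)\|\,\|X(x'-x^*)\|\le\frac{L}{2b}(\mu+\mu').$$

In the third case, the support $N$ of $x^*$ is finite, because $y^*\in\ell^2$ and $|y_j^*|=\lambda$ on $N$. Since $y_j^*\to0$, there is $\theta>0$ with $|y_j^*|\le\lambda-\theta$ off $N$ and $|x_j^*|\ge\theta$ on $N$.

Every coordinate contributes nonnegatively to $\mu$ and $\mu'$. Off $N$, we have $x_j(y_j-y_j^*)\ge\theta|x_j|$. On $N$, if $y_j'\ne y_j^*$, then $x_j'x_j^*\le0$, and so $|x_j'-x_j^*|\ge\theta$. Therefore

$$|\langle x-x^*,y'-y^*\rangle|\le2\lambda\sum_{j\notin N}|x_j|+\|x-x^*\|\sum_{j\in N}|y_j'-y_j^*|\le\frac{2\lambda\mu+\|x-x^*\|\mu'}{\theta}.$$

In the last two cases, exchanging the two points bounds the other term of (12). ∎

The three cases can be mixed freely in one problem. For example, the second covers least-squares and logistic losses on finitely many samples. Consider such a loss plus finitely many penalties $\lambda_i\|G_iz\|_1$, which is the form of the model tested in [18], but with infinitely many features. If one Kuhn–Tucker point is strictly complementary in the sense of the third case, then the asynchronous method converges strongly in all its primal and dual variables.

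### 5.2 Backtracking Linesearch

The update rules for the blocks entered the analysis only through Lemma 2. The linesearch of [18] halves a trial stepsize until $\langle a,b\rangle\ge\Delta\|a\|^2$, where $a$ and $b$ are as in the proof of that lemma and $\Delta>0$ is fixed.

Every $\rho\le1/(L_i+\Delta)$ passes this test. If the trial stepsizes are at least $\underline\rho$, the accepted ones are therefore at least $\rho_*=\min\{\underline\rho,\,1/(2L_i+2\Delta)\}$. Hence $\|b\|\le(\rho_*^{-1}+L_i)\|a\|$, and (4) holds. All our results thus remain valid with backtracking, without knowledge of the $L_i$.

### 5.3 Tseng's Method

Part 4 of the proof of Theorem 1 applies to any maximal monotone $A$ with a zero. It uses only the form $p^{k+1}=p^k-\alpha_kg^k$ with $g^k\in Aq^k$ and bounded $\alpha_k$, Fejér monotonicity, (7), and $\sum_kr_k^2<\infty$.

Let $A=A_1+A_2$, where $A_1$ is maximal monotone and $A_2$ is monotone, everywhere defined and $L$-Lipschitz. Tseng's method [25] has the above form, with

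$$q^k=(I+\alpha_kA_1)^{-1}(p^k-\alpha_kA_2p^k),\qquad g^k=\frac{p^k-q^k}{\alpha_k}+A_2q^k-A_2p^k .$$

Suppose $0<\varepsilon\le\alpha_k\le(1-\varepsilon)/L$. Then $\|p^{k+1}-q^k\|\le(1-\varepsilon)\|p^k-q^k\|$ and $\|g^k\|\le(\varepsilon^{-1}+L)\|p^k-q^k\|$. For each zero $p^*$, monotonicity gives

$$\|p^{k+1}-p^*\|^2\le\|p^k-p^*\|^2-\|p^k-q^k\|^2+\|p^{k+1}-q^k\|^2 .$$

The required properties follow. Tseng's method therefore also converges strongly whenever $A$ satisfies $(\mathrm P_1)$.

## 6 An Example with Linear Inequalities

We finally show that Theorem 2 applies to a problem whose two resolvents are coordinatewise truncations. The idea of rotating slowly through successive coordinate planes is borrowed from Hundal's example [17].

Let $N_j=10^{j^2}$, $\theta_j=\pi/(2N_j)$ and $\omega_j=\tan\theta_j\le2/N_j$ for $j\ge1$. Terms involving $\omega_0$ are omitted below. On $\ell^2$, define $(Gz)_j=\omega_{2j-1}z_j-\omega_{2j}z_{j+1}$, and consider the system

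$$z\ge0,\qquad Gz\le0 .$$

This is (1) with $n=2$ and $G_1=G$, where $T_1$ and $T_2$ are the normal cone operators of the nonpositive and nonnegative cones. Take $\gamma=1$.

**Proposition 2.** *For this problem, $\mathcal S=\{0\}$ and $(\mathrm P_1)$ fails. Theorem 2 holds with $\eta=1/5$.*

*Proof.* Interleave the primal and dual coordinates, with the primal ones in the odd positions. Then $A=N_C+B$, where $C$ is the nonnegative cone of $\ell^2$, $N_C$ is its normal cone operator, and

$$(Bp)_j=\omega_jp_{j+1}-\omega_{j-1}p_{j-1}.$$

The origin is a zero of $A$. Any zero satisfies $p\ge0$ and $Bp\ge0$. Since $\omega_j$ decreases, this gives $p_{j+1}\ge p_{j-1}\ge0$ for $j\ge2$, which in $\ell^2$ forces $p=0$.

Let $\{e_j\}$ be the standard basis. Put $a_1=1$, $a_{j+1}=a_j(\cos\theta_j)^{N_j}$, and

$$\zeta_{j,l}=a_j(\cos\theta_j)^l\big(\cos(l\theta_j)e_j+\sin(l\theta_j)e_{j+1}\big)\qquad(0\le l\le N_j).$$

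Since $\zeta_{j,N_j}=\zeta_{j+1,0}$, these points form a single sequence starting at $e_1$. Every term has norm at least

$$\prod_j(\cos\theta_j)^{N_j}\ge1-\frac{\pi^2}{8}\sum_j\frac1{N_j}>0.87 .$$

For $l\ge1$, write $\zeta_{j,l}=se_j+te_{j+1}$ with $s,t\in[0,1]$. The angle subtraction formulas give

$$(I+B)\zeta_{j,l}=\zeta_{j,l-1}+\omega_{j-1}se_{j-1}-\omega_{j+1}te_{j+2}.$$

Also, $-\omega_{j-1}se_{j-1}\in N_C\zeta_{j,l}$. Hence $\zeta_{j,l}=J_1(\zeta_{j,l-1}-\omega_{j+1}te_{j+2})$.

By nonexpansiveness, the sequence $J_1^ke_1$ stays within $\sum_jN_j\omega_{j+1}<0.003$ of the constructed one. Thus $\|J_1^ke_1\|\ge4/5$ for all $k$, while its weak limit is $0$. The proof of Theorem 2 applies with $4\eta=4/5$. ∎
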